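# Safe Learning in Convex-Concave Games: Every Regret Exponent from 1/2 to 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Müller et al. (2025) showed that in a fair matrix game with a full-support equilibrium, a learner with bandit feedback can risk only $O(1)$ and still have $\tilde O(\sqrt T)$ regret. They proposed convex-concave games as a next step. We prove that the guarantee does not extend to these games, even when they are smooth and symmetric and have a unique interior equilibrium. With noisy bandit feedback and constant risk, the optimal regret in a convex-concave game can have any exponent between $1/2$ and $1$. For quadratic games on polytopes, exactly three exponents occur: $1/2$, $3/4$ and $1$. Both results follow from a characterization of the risk–regret trade-off in every fair game of finite rank. It is tight up to an additive $\sqrt T$ and factors polynomial in the rank and $\log T$, in both risk and regret.

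## 1 Introduction

Alice plays a known zero-sum game against Bob for $T$ rounds and sees only her own realized costs. The game is *fair*, meaning that its value is zero. Minimax play protects her from losing in expectation, while a no-regret algorithm lets her profit when Bob plays badly. To have both, she must learn about Bob almost without paying for it. Two regimes are known.

**1) Free exploration.** If her minimax strategy uses each of finitely many actions, playing it already reveals all their costs (Müller et al., 2025).

> *Alice can risk $O(1)$ and have regret $\tilde O(\sqrt T)$.*

**2) Paid exploration.** If her safe strategy is one arm of an unstructured bandit, every experiment may cost her (Lattimore, 2015).

> *If Alice risks $O(1)$, her regret is $\Omega(T)$.*

A convex-concave game has features of both regimes. Its minimax strategy is a single point. But if that point is interior, Alice can perturb it in every direction, and in a smooth game small perturbations are nearly free. Müller et al. leave this case open.

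**Question 1.** *In a fair convex-concave game with an interior equilibrium, is $O(1)$ risk compatible with $\tilde O(\sqrt T)$ regret?*

The answer is no. Consider the symmetric game on the unit disc with cost

$$V(x,y)=\tfrac14\Big(x_1y_2-x_2y_1+\tfrac13\|x\|^3-\tfrac13\|y\|^3\Big).$$

Up to scaling, the bilinear part is Rock-Paper-Scissors in coordinates centered at the uniform strategy. The other terms charge each player for leaving the center. If Alice only sees a win or a loss with mean $V(x,y)$, her optimal regret at constant risk is $\tilde\Theta(T^{3/4})$. With squares in place of cubes, it is $\tilde O(\sqrt T)$. We obtain these rates by answering a broader question.

**Question 2.** *In a given fair game, what is the least regret compatible with risk $B$?*

**Contributions.**

- We answer Question 2 for all games of finite rank, including all polynomial games. One explicit quantity, defined by pairs of Bob's strategies, gives both an upper bound against adaptive opponents (Section 3.2) and a lower bound (Section 3.3).
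- We determine the trade-off when Alice and Bob pay penalties $\|x\|^p$ and $\|y\|^q$. Constant risk and $\tilde O(\sqrt T)$ regret are compatible exactly when $1/p+1/q\ge1$. Every exponent in $[1/2,1]$ occurs (Section 4.1).
- We classify quadratic convex-concave games on polytopes into three classes, with exponents $1/2$, $3/4$ and $1$ (Section 4.2).

In all these games, $\tilde O(\sqrt T)$ regret is attainable without the risk constraint. The larger exponents are therefore entirely a price of safety.

### 1.1 Related Work

Under *full information*, constant regret to one strategy is compatible with $\tilde O(\sqrt T)$ regret to all others (Even-Dar et al., 2008; Sani et al., 2014). Hu et al. (2026a) combine polylogarithmic regret to a baseline with adaptivity to stochastic costs.

Under *bandit feedback*, the closest works are Müller et al. (2025) and Lattimore (2015). Hu et al. (2026b) extend the former to delayed feedback. All three concern finitely many actions. Van der Hoeven et al. (2020) give convex bandit algorithms whose regret adapts to the norm of the comparator.

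In *safe opponent exploitation*, Ganzfried and Sandholm (2015) pay for deviations out of earlier winnings. Guo (2026) bounds the sample cost of observing an opponent in a finite extensive-form game under a per-round value floor. We know of no earlier work that determines the risk–regret trade-off in continuous games or exhibits intermediate exponents at constant risk.

Several of our tools are borrowed. The doubling of stakes is the Phased Aggression scheme of Even-Dar et al., which Müller et al. adapted to bandits. Our lower bound extends Lattimore's change-of-measure argument. Shamir (2013) used the cost of exploring a curved function in bandit lower bounds. Two-point moduli go back to Donoho and Liu (1991), and Juditsky and Nemirovski (2009) derive affine estimators from saddle points. The saddle problem in Lemma 3.1 resembles the decision-estimation coefficient of Foster et al. (2021).

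## 2 Preliminaries

**Notation.** The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. These symbols and $\lesssim$ also hide constants that depend on the game. Inequalities between functions are pointwise, and $\pi(f)=\mathbb E_{x\sim\pi}f(x)$.

**Games.** Alice and Bob have compact action sets $\mathcal X$ and $\mathcal Y$ in Euclidean spaces. Alice's expected cost satisfies $|V|\le1/2$ and has *rank* at most $k$:

$$V(x,y)=\sum_{i=1}^k\phi_i(x)\psi_i(y),\qquad \phi_i,\psi_i\text{ continuous}.$$

Such games are also called separable (Stein et al., 2008). They include bilinear games with arbitrary continuous regularizers.

We identify a mixed strategy of Bob with the cost function it induces. These functions form the compact convex set $\mathcal F=\operatorname{conv}\{V(\cdot,y):y\in\mathcal Y\}$. All our games are fair: there is a finitely supported $\pi^\star$ with $\pi^\star(f)\le0$ for all $f\in\mathcal F$, and there is $f^\star\in\mathcal F$ with $f^\star\ge0$. The *exploitability* of $f$ is

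$$G(f)=-\min_x f(x)\in[0,1/2].$$

> **Protocol 1: Noisy bandit feedback.** For $t=1,\dots,T$:
>
> 1. Alice picks $x_t$ and Bob simultaneously picks $y_t$. Both may randomize, and Bob may use the entire past. Write $f_t=V(\cdot,y_t)$.
> 2. Alice pays and observes a fresh random outcome $o_t\in\{-1,1\}$ with mean $f_t(x_t)$.

Our upper bound holds for arbitrary outcomes in $[-1,1]$ with this mean. The lower bound uses the stated noise.

**Risk and Regret.** For an algorithm of Alice, define

$$\text{risk}=\sup_{\text{Bob}}\mathbb E\sum_t f_t(x_t),\qquad \text{regret}=\sup_{\text{Bob}}\mathbb E\Big[\sum_t f_t(x_t)-\min_x\sum_t f_t(x)\Big].$$

Let $\mathcal R(T,B)$ be the infimum of the regret over algorithms with risk at most $B$. A game *has exponent* $\rho$ if $\sqrt T+\mathcal R(T,B)=\tilde\Theta(T^\rho)$ for every fixed $B>0$. Question 1 asks whether $\rho=1/2$.

**Decoys.** The following definition drives all our results.

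**Definition 2.1.** For $f,g\in\mathcal F$ and reals $n,W>0$, we call $g$ an *$(n,W)$-decoy* for $f$ if

$$(f(x)-g(x))^2\le\frac{g(x)}W+\frac1n\qquad\text{for all }x\in\mathcal X.\tag{1}$$

With $\sup\emptyset=0$, the *decoy modulus* is

$$M(T,b)=\sup\big\{nG(f):\ 0<n\le T,\ \ b\le W\le\sqrt T,\ \ f\text{ has an }(n,W)\text{-decoy}\big\}.$$

The left side of (1) measures how well action $x$ distinguishes $f$ from $g$. Thus (1) says that every informative action is expensive under $g$. With a budget of $W$, Alice gathers only constant information in $n$ rounds. We allow $W>b$ because she may earn a larger budget and then get stuck there.

Note that (1) implies $G(g)\le W/n$, and that $M$ is nonincreasing in $b$.

## 3 Finite-Rank Games

### 3.1 From Safe Learning to Linear Bandits

To reinvest small winnings, Alice must know that she has them. Her raw outcomes fluctuate by $\sqrt T$, which is too coarse. We therefore let her choose a strategy together with a low-variance estimator of a lower bound on its gain.

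**Definition 3.1.** A *bet of scale* $\sigma>0$ consists of a finitely supported random pair $(x,h)\in\mathcal X\times\mathbb R$ and a number $c$. Its *score* is the affine function $\ell(g)=\mathbb E[hg(x)]+c$. We require

$$\mathbb E(|h|+|c|)^2\le1\qquad\text{and}\qquad\mathbb E\,g(x)\le-\sigma\ell(g)\quad\text{for all }g\in\mathcal F.$$

To play a bet in round $t$, Alice draws $(x,h)$, plays $x$, and records $Z_t=ho_t+c$. This variable has mean $\ell(f_t)$ and second moment at most one.

At every scale there is a *null bet*, with $x\sim\pi^\star$ and $h=c=0$. At scale one, each action $x$ is a bet with $h=-1$ and $c=0$. Scores lie in a space of dimension at most $k+1$, so choosing among bets is a linear bandit problem.

The key fact is that a decoy is the only obstacle to a good bet.

**Lemma 3.1 (Bet or decoy).** *Let $f\in\mathcal F$ and $\sigma,\varepsilon>0$. If every bet of scale $\sigma$ has $\ell(f)\le\varepsilon$, then some $g\in\mathcal F$ satisfies*

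$$(f-g)^2\le\frac{20\varepsilon}{\sigma}\,g+25\varepsilon^2.$$

### 3.2 Upper Bound

**Theorem 3.1.** *Let $T\ge2$, $B\in[1/T,\sqrt T]$ and $L=Ck^2\log^6(kT)$, where $C$ is a sufficiently large absolute constant. In every fair game of rank at most $k$, Algorithm 1 has risk at most $B$ and regret at most*

$$L\big(M(T,B/L)+\sqrt T\big).$$

**Remark 3.1.** Suppose $\pi^\star$ gives every action probability at least $\delta$. Averaging (1) under $\pi^\star$ gives $|f-g|\le(\delta n)^{-1/2}$, so $M(T,b)\le\sqrt T+\sqrt{T/\delta}$ for every $b$. This recovers the first regime of the introduction.

**Our Algorithm.** Set $K=40k\log(3T)$ and $J=\lfloor\log_2T\rfloor+1$. The subroutine $\mathrm{Block}(w,n)$ runs a linear bandit algorithm over the bets of scale $w/\sqrt n$ for at most $n$ rounds. We call $w$ the *stake*. After $s$ rounds, the block's *tally* is

$$S_s=\sum_{t\le s}\chi(Z_t/\sqrt n),$$

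where $\chi$ clips to $[-1,1]$ and time is counted within the block. Appendix A.2 specifies the subroutine.

> **Algorithm 1: Phased Aggression over bets.** For phases $j=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Set $w_j=2^jB/(2JK)$.
> 2. If $w_j\ge\sqrt T$, run $\mathrm{Block}(\sqrt T,T)$ until play ends. This is the *final phase*.
> 3. Otherwise, run $\mathrm{Block}(w_j,n)$ for $n=1,2,4,\dots$ in turn. Exit the phase as soon as the current block's tally is at least $2JK$. This is an *ordinary phase*.

**Regret Analysis.** Let $\mathbb E_t$ condition on the past and on $y_t$. The *cost* of a set of rounds is the sum of $\mathbb E_tf_t(x_t)$ over them. We use two further lemmas. All three lemmas are proved in Appendix A.

**Lemma 3.2 (Within a block).** *Let $n\le T$ and $\sigma=w/\sqrt n$, and let $C_s$ be the cost of the first $s$ rounds of $\mathrm{Block}(w,n)$. Conditionally on the history before the block, with probability at least $1-T^{-3}$, the following hold for every $s$ reached and every bet of scale $\sigma$:*

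- *(a)* $C_s\le Kw-\sigma\sum_{t\le s}\ell(f_t)$, *and in particular* $C_s\le Kw$;
- *(b)* $C_s\le(K-S_s)w$;
- *(c)* $\sum_{t\le s}\ell(f_t)\le(S_s+2K)\sqrt n$.

Call the run *good* if these bounds hold in every block. This has probability at least $1-T^{-2}$.

**Lemma 3.3 (Within a phase).** *Let $L_0=1250J^3K^2$. In a good run, suppose an ordinary phase lasts $\tau$ rounds and its cost functions have average $\bar f$. Then $\tau G(\bar f)\le L_0M(T,B/L_0)$.*

*Proof of Theorem 3.1.* Consider a good run. Each phase has at most $J$ blocks, so by (a), phase $j$ costs at most $JKw_j$. This includes the final phase. By (a) and (b), a phase that is exited costs at most

$$(J-1)Kw_j+(K-2JK)w_j=-JKw_j.$$

At any time during phase $j$, the total cost so far is therefore at most

$$JK\Big(w_j-\sum_{i<j}w_i\Big)=JKw_0=B/2.$$

Runs that are not good add at most $T^{-2}\cdot T/2\le B/2$ in expectation. This proves the risk bound.

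For the regret, the ordinary phases of a good run together cost at most $B/2$. There are $O(\log(kT))$ of them. In each, any fixed action gains at most $L_0M(T,B/L_0)$, by Lemma 3.3. The final phase has scale one, so (a) bounds its regret against every action by $K\sqrt T$. Runs that are not good add at most $1/T$. Summing these terms and using the monotonicity of $M$ proves the claim. ∎

### 3.3 Lower Bound

**Theorem 3.2.** *In every fair game of finite rank, for all $T\ge1$ and $B,b>0$,*

$$\mathcal R(T,B)\ge\tfrac18e^{-3(1+B/b)}M(T,b)-\sqrt T.$$

With $b=B$, this matches Theorem 3.1 up to the additive $\sqrt T$ and a factor $O(L)$ in risk and regret. The proof (Appendix A.4) uses only oblivious opponents who change their mixed strategy at most once.

The factor in the risk has no effect on the exponent of a *semialgebraic* game, meaning one in which $\mathcal X$, $\mathcal Y$ and all $\phi_i,\psi_i$ are semialgebraic.

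**Corollary 3.1.** *Every fair semialgebraic game of finite rank has a rational exponent $\rho\in[1/2,1]$. For every sufficiently small fixed $b>0$, we have $\sqrt T+M(T,b)=\Theta(T^\rho)$.*

## 4 Convex-Concave Games

Now let $\mathcal X$ and $\mathcal Y$ be convex, and let $V$ be convex in $x$ and concave in $y$. By Section 3, it suffices to compute $M$. The proofs are in Appendix B.

### 4.1 Every Exponent Occurs

Let $U$ be a rotation of the plane by a right angle. For $p\in(1,\infty)$ and $q\in(1,\infty]$, define on the unit disc

$$V_{p,q}(x,y)=\tfrac14\Big(\langle x,Uy\rangle+\tfrac1p\|x\|^p-\tfrac1q\|y\|^q\Big).$$

The last term is omitted if $q=\infty$. This game has rank at most four and the unique saddle point $(0,0)$. It is symmetric if $p=q$.

**Theorem 4.1.** *Let $p'=p/(p-1)$ and $s=\max\{p,2\}$, and put*

$$\epsilon(T,B)=\min\big\{T^{-1/(2q)},\ T^{1/s-1/2}B^{-1/s}\big\}.$$

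*In the game $V_{p,q}$, uniformly over $B\in[1/T,\sqrt T]$,*

$$\sqrt T+\mathcal R(T,B)=\tilde\Theta\big(\sqrt T+T\epsilon(T,B)^{p'}\big).$$

*In particular, its exponent is*

$$\rho(p,q)=\max\Big\{\frac12,\ \min\Big\{1-\frac{p'}{2q},\ \frac{p'}2\Big\}\Big\}.$$

The two terms in $\epsilon$ correspond to two ways of noticing that Bob has left the center. Alice can wait there and measure the penalty he pays, or she can explore at the largest radius she can afford. The theorem shows that no algorithm does substantially better.

The exponent is $1/2$ exactly when $1/p+1/q\ge1$. With $q=\infty$ and $p\ge2$, it takes every value in $(1/2,1]$. Rational $p$ gives a semialgebraic game, so every value allowed by Corollary 3.1 occurs.

In the symmetric case, the exponent is not monotone in $p$:

| $p=q$ | $1<p\le2$ | $2\le p\le3$ | $p\ge3$ |
|---|---|---|---|
| $\rho$ | $\frac12$ | $1-\frac1{2(p-1)}$ | $\frac p{2(p-1)}$ |

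It peaks at the cubic game of the introduction. There $\sqrt T+\mathcal R(T,B)=\tilde\Theta(T^{3/4}/\sqrt B)$ for $1\le B\le\sqrt T$. To attain $\tilde O(\sqrt T)$ regret in that game, Alice must risk $\sqrt T$ up to logarithms, as much as an ordinary no-regret algorithm does.

### 4.2 Quadratic and Strongly Concave Games

**Theorem 4.2.** *Let $\mathcal X$ and $\mathcal Y$ be polytopes, and let $V$ be a fair convex-concave polynomial of degree at most two. Then the game has exponent $1/2$, $3/4$ or $1$.*

Appendix B.2 gives an explicit criterion for each class. All three occur on $\mathcal X=[0,1]$ and $\mathcal Y=[-1,1]$:

| $6V(x,y)$ | Curved in | Exponent |
|---|---|---|
| $x^2+xy-y^2$ | both variables | $1/2$ |
| $xy-y^2$ | Bob's variable | $3/4$ |
| $x^2+xy$ | Alice's variable | $1$ |

These examples are also the worst cases among smooth finite-rank games with the same kind of curvature.

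**Proposition 4.1.** *Consider a fair convex-concave game of finite rank with a Lipschitz gradient, and fix $B>0$. If $V$ is strongly concave in $y$, then $\mathcal R(T,B)=\tilde O(T^{3/4})$. If $V$ is also strongly convex in $x$, then $\mathcal R(T,B)=\tilde O(\sqrt T)$.*

## 5 Conclusion

The guarantee of Müller et al. extends to some convex-concave games and fails by a polynomial factor in others. For games of finite rank, the decoy modulus measures the failure.

Our results do not resolve logarithmic factors or rates below $\sqrt T$, and our algorithm uses a net whose size is exponential in the rank. We leave open an efficient implementation, a characterization for games of infinite rank, and the case of noiseless feedback.

## A Deferred Proofs for Finite-Rank Games

### A.1 Bet or Decoy

*Proof of Lemma 3.1.* Put $W=\sigma/(20\varepsilon)$ and $\gamma=25\varepsilon^2$, so that $\sigma=4W\sqrt\gamma$. If $\gamma\ge1$, take $g=f^\star$. Otherwise, suppose for contradiction that

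$$\Gamma:=\min_{g\in\mathcal F}\max_\pi\ \pi\big((f-g)^2-g/W\big)>\gamma.$$

The objective is convex in $g$. It is linear in the first and second moments of $(\phi_1,\dots,\phi_k)$ under $\pi$, and these moments range over a compact convex set. By the minimax theorem and Carathéodory's theorem, there is a saddle point $(\pi,\bar g)$ with $\pi$ finitely supported.

Let $u=f-\bar g$ and $v=\pi(u^2)$, so that $\Gamma=v-\pi(\bar g)/W$. First-order optimality of $\bar g$ gives, for every $g\in\mathcal F$,

$$-\pi(g)\ge\Lambda(g):=2W\pi\big(u\,(g-\bar g)\big)-\pi(\bar g).\tag{2}$$

Moreover, $\Lambda(f)=W(v+\Gamma)$.

Set $\lambda=\gamma/(v+\Gamma)\in(0,1)$. With probability $\lambda$, draw $x\sim\pi$ and set $h=2Wu(x)/\sigma$. Otherwise, draw $x\sim\pi^\star$ and set $h=0$. Let $c=\sqrt\gamma/4-\mathbb E[hf(x)]$.

Since $\lambda\Lambda(f)/\sigma=\sqrt\gamma/4$, the score is $\ell=\lambda\Lambda/\sigma$. By (2),

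$$\mathbb E\,g(x)\le\lambda\pi(g)\le-\sigma\ell(g).$$

Also $\mathbb Eh^2=4W^2\lambda v/\sigma^2\le1/4$, and so $|c|\le1/4+\mathbb E|h|/2\le1/2$. Minkowski's inequality gives $\mathbb E(|h|+|c|)^2\le1$. We have constructed a bet of scale $\sigma$ with $\ell(f)=5\varepsilon/4$, a contradiction. ∎

### A.2 The Subroutine

The subroutine is Geometric Hedge (Dani et al., 2007) with a variance bonus (Bartlett et al., 2008). We clip the estimates because only their second moments are controlled (cf. Bubeck et al., 2013).

All scores have supremum norm at most one on $\mathcal F$. Choose a maximal $1/T$-separated set $\mathcal A$ of scores of scale $\sigma$ that contains zero, and fix one bet for each element. By volume comparison, $N=|\mathcal A|\le(3T)^{k+1}$.

Identify the span of $\mathcal A$ with $\mathbb R^m$, where $m\le k+1$. The reward $r_t(a)=a(f_t)$ is linear in $a$. Let $\eta=1/\sqrt n$. In round $t$, Alice draws

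$$a_t\sim p_t,\qquad p_t(a)\propto\exp\sum_{t'<t}\tilde r_{t'}(a),$$

and plays the corresponding bet. She then sets

$$\Sigma_t=\sum_ap_t(a)aa^\top,\qquad\hat r_t(a)=a^\top\Sigma_t^{-1}a_tZ_t,\qquad v_t(a)=a^\top\Sigma_t^{-1}a,$$

$$\tilde r_t(a)=\chi(\eta\hat r_t(a))+2\min\{1,\eta^2v_t(a)\}.$$

The matrix $\Sigma_t$ is invertible because $p_t$ has full support. If $m=0$, set $\hat r_t=v_t=0$.

*Proof of Lemma 3.2.* Write $\bar r_t=\sum_ap_t(a)r_t(a)=\mathbb E_tZ_t$. Direct computation gives

$$\mathbb E_t\hat r_t(a)=r_t(a),\qquad\mathbb E_t\hat r_t(a)^2\le v_t(a),\qquad\sum_ap_t(a)v_t(a)=m.$$

We have $|z-\chi(z)|\le z^2/4$ for all $z$, and $e^z\le1+z+z^2$ for $|z|\le1$. So any random variable $X$ with mean $\mu$ and $\mathbb EX^2\le\omega$ satisfies

$$\mathbb Ee^{\pm\chi(X)}\le1\pm\mu+2\omega.\tag{3}$$

Take $X=\eta\hat r_t(a)$, $\mu=\eta r_t(a)\in[-1,1]$ and $\omega=\eta^2v_t(a)$. We claim that

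$$\mathbb E_te^{\mu-\tilde r_t(a)}\le1\qquad\text{and}\qquad\mathbb E_te^{\tilde r_t(a)}\le1+\mu+21\omega.\tag{4}$$

If $\omega>1$, both bounds follow from $1\le\tilde r_t(a)\le3$. If $\omega\le1$, the first follows from (3). The second follows from (3) and

$$e^{\chi(X)+2\omega}\le e^{\chi(X)}+e(e^2-1)\omega\le e^{\chi(X)}+18\omega.$$

Let $P_s=\eta\sum_{t\le s}\bar r_t$. By (4), and by (3) applied to $\eta Z_t$, the following $N+3$ processes are nonnegative supermartingales that start at one:

$$\exp\sum_{t\le s}\big(\eta r_t(a)-\tilde r_t(a)\big)\quad(a\in\mathcal A),\qquad\exp\big(\pm(S_s-P_s)-2\eta^2s\big),$$

$$e^{-P_s-21\eta^2ms}\prod_{t\le s}\sum_ap_t(a)e^{\tilde r_t(a)}.$$

The product in the last line telescopes to $N^{-1}\sum_a\exp\sum_{t\le s}\tilde r_t(a)$.

Put $\xi=(k+4)\log(3T)\ge\log((N+3)T^3)$. By Ville's maximal inequality, with probability at least $1-T^{-3}$, all these processes stay below $e^\xi$. In that case,

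$$\eta\sum_{t\le s}r_t(a)\le P_s+21m+3\xi\qquad\text{and}\qquad|S_s-P_s|\le2+\xi.$$

Replacing $a\in\mathcal A$ by an arbitrary score adds at most $\eta s/T\le1$. Since $21m+3\xi+1\le K$, we obtain

$$\eta\sum_{t\le s}\ell(f_t)\le P_s+K\qquad\text{and}\qquad|S_s-P_s|\le K.$$

These two bounds give (c). Definition 3.1 gives $C_s\le-wP_s$, and (a) and (b) follow. The special case in (a) uses the null bet. ∎

### A.3 Combining the Blocks of a Phase

*Proof of Lemma 3.3.* Let $w$ be the stake and put $H=5JK$. Suppose block $i$ has nominal length $n_i$, actual length $s_i\ge1$, and average cost function $\bar f_i$.

Its tally never exceeds $2JK+1$. By Lemma 3.2(c), every bet of scale $w/\sqrt{n_i}$ therefore has $\ell(\bar f_i)\le H\sqrt{n_i}/s_i$. Lemma 3.1 provides $g_i\in\mathcal F$ with

$$\frac{s_i^2(\bar f_i-g_i)^2}{n_i}\le\frac{20H}{w}s_ig_i+25H^2.$$

Let $\bar g=\tau^{-1}\sum_is_ig_i\in\mathcal F$. All blocks but the last are complete, so $\sum_in_i\le2\tau$. By Cauchy–Schwarz,

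$$(\bar f-\bar g)^2\le\frac2\tau\sum_i\frac{s_i^2(\bar f_i-g_i)^2}{n_i}\le\frac{40H}{w}\,\bar g+\frac{50JH^2}{\tau}.$$

Since $50JH^2=L_0$, the function $\bar g$ is a $(\tau/L_0,\ w/(40H))$-decoy for $\bar f$. Finally, $B/(2JK)\le w<\sqrt T$ implies $B/L_0\le w/(40H)\le\sqrt T$. ∎

### A.4 Lower Bound

*Proof of Theorem 3.2.* Fix an algorithm with risk at most $B$. Let $g$ be an $(n,W)$-decoy for $f$, with $n\le T$ and $b\le W\le\sqrt T$. Write $\mathbb P_f$ and $\mathbb P_g$ for the laws of Alice's actions and outcomes when Bob samples independently from the respective mixed strategy.

The algorithm's regret is at least

$$\mathbb E_f\sum_{t\le T}\big(f(x_t)+G(f)\big),\tag{5}$$

and every summand is nonnegative. For $n<1$ the required bound is negative, so assume $n\ge1$. Put $m=\lfloor n\rfloor\ge n/2$ and $\kappa=1+B/b$.

Bob can play $g$ for $m$ rounds and $f^\star$ afterwards. The risk constraint thus gives $\mathbb E_g\sum_{t\le m}g(x_t)\le B$. Let

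$$\Delta=\sum_{t\le m}\big(f(x_t)-g(x_t)\big)^2.$$

By (1), $\mathbb E_g\Delta\le\kappa$. The event $\mathcal E=\{\Delta\le2\kappa\}$ therefore has $\mathbb P_g(\mathcal E)\ge1/2$.

For two $\pm1$ variables with means $u,v\in[-1/2,1/2]$, the KL divergence is at most the $\chi^2$ divergence, which is at most $\frac43(u-v)^2$. The chain rule over the first $m$ rounds and data processing give

$$\tfrac43\kappa\ge\mathbb P_g(\mathcal E)\log\frac1{\mathbb P_f(\mathcal E)}-\log2.$$

Hence $\mathbb P_f(\mathcal E)\ge\frac14e^{-3\kappa}$. On $\mathcal E$, the bound $g\ge-W/n$ and Cauchy–Schwarz give

$$\sum_{t\le m}\big(f(x_t)+G(f)\big)\ge mG(f)-W-\sqrt{2\kappa m}\ge\tfrac12nG(f)-(1+\sqrt{2\kappa})\sqrt T.$$

Since $\frac14e^{-3\kappa}(1+\sqrt{2\kappa})\le1$, expression (5) is at least $\frac18e^{-3\kappa}nG(f)-\sqrt T$. Taking the supremum over decoys finishes the proof. ∎

### A.5 Rational Exponents

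We use three standard facts (Bochnak et al., 1998, Chapter 2; van den Dries and Miller, 1996).

1. Sets defined by first-order formulas from semialgebraic data are semialgebraic.
2. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
3. A positive semialgebraic function of $t$ is asymptotic to $ct^r$ as $t\to\infty$, for some $c>0$ and $r\in\mathbb Q$.

*Proof of Corollary 3.1.* For real $T\ge1$ and $b\in(0,1]$, let $\Phi(T,b)=\sqrt T+M(T,b)\in[\sqrt T,2T]$. Every element of $\mathcal F$ is a mixture of $k+1$ pure strategies, so $\Phi$ is semialgebraic by Fact 1. By Fact 3, $\Phi(T,b)\sim c(b)T^{\rho(b)}$ with $\rho(b)\in[1/2,1]$ rational.

Fact 2 gives a polynomial identity $P(T,b,\Phi)=0$. For all but finitely many $b$, the polynomial $P(\cdot,b,\cdot)$ is nonzero. Two of its monomials $T^i\Phi^j$ and $T^{i'}\Phi^{j'}$ must then have the same order of growth, so $\rho(b)=(i-i')/(j'-j)$. Thus $\rho(b)$ takes finitely many values. It is monotone, so it equals a constant $\rho$ on some interval $(0,b_0]$.

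On that interval, $\sup_{T\ge1}T^{-\rho}\Phi(T,b)$ is a finite semialgebraic function of $b$. By Fact 3, it is at most $b^{-d}$ for some $d$ and all small $b$. For fixed $B$ and large $T$, Theorem 3.1 gives

$$\mathcal R(T,B)\le L(L/B)^dT^\rho.$$

Theorem 3.2 with $b=b_0$, together with $\mathcal R\ge0$, gives $\sqrt T+\mathcal R(T,B)=\Omega(T^\rho)$. ∎

## B Deferred Proofs for Convex-Concave Games

A fair convex-concave game has a pure saddle point $(x^\star,y^\star)$ of value zero. In each upper bound on $M(T,b)$ below, $g$ is an $(n,W)$-decoy for $f$, with $n\le T$ and $b\le W\le\sqrt T$.

We may assume $n\ge\sqrt T$, since otherwise $nG(f)\le\sqrt T$. Put $\beta=\sqrt T/n\le1$. Then $W/n\le\beta$ and $n^{-1/2}\le\beta$. Since $g(x^\star)\le0$, inequality (1) gives

$$G(g)\le W/n\le\beta\qquad\text{and}\qquad-f(x^\star)\le W/n+n^{-1/2}\le2\beta.\tag{6}$$

### B.1 Every Exponent Occurs

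*Proof of Theorem 4.1.* We show that, for $0<b\le\sqrt T$,

$$T\epsilon(T,b)^{p'}\lesssim M(T,b)\lesssim\sqrt T+T\epsilon(T,b)^{p'}.\tag{7}$$

The theorem then follows from Theorems 3.1 and 3.2, because $\epsilon(T,B/L)\le\sqrt L\,\epsilon(T,B)$.

For a mixed strategy of Bob, let $z=\mathbb E[Uy]$ and $\gamma=\mathbb E\|y\|^q/q$, with $\gamma=0$ if $q=\infty$. Then

$$4f(x)=\langle x,z\rangle+\|x\|^p/p-\gamma,\qquad4G(f)=\|z\|^{p'}/p'+\gamma.\tag{8}$$

The second identity holds because the unconstrained minimizer has norm $\|z\|^{p'-1}\le1$.

*Lower bound.* Take $g=V(\cdot,0)$ and $f=V(\cdot,y)$ with $\|y\|=\epsilon(T,b)/\sqrt p$. For $r=\|x\|\le1$,

$$p\,r^2\|y\|^2\le(r^s/b)^{2/s}(1/T)^{1-2/s}\le r^p/b+1/T.$$

Also $\gamma^2\le1/T$. Hence

$$(f(x)-g(x))^2\le\frac{r^2\|y\|^2+\gamma^2}{8}\le\frac{r^p}{8pb}+\frac1{4T}\le\frac{g(x)}b+\frac1T.$$

So $g$ is a $(T,b)$-decoy for $f$, and (8) gives the lower bound in (7).

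*Upper bound.* Let $f$ and its decoy $g$ have parameters $(z,\gamma)$ and $(z',\gamma')$. By (6) and (8), $\gamma\le8\beta$ and $\|z'\|^{p'}\lesssim\beta$. Since $n\beta=\sqrt T$, it remains to bound $n\|z\|^{p'}$. We do so in two ways.

First, for $q<\infty$, Jensen's inequality gives $\|z\|^q\le q\gamma\lesssim\beta$. Considering $p'\ge q$ and $p'<q$ separately, we get

$$n\|z\|^{p'}\lesssim n\beta^{p'/q}\le\sqrt T+T^{1-p'/(2q)}.\tag{9}$$

For $q=\infty$, this bound is trivial.

Second, let $e$ be a unit vector with $\langle e,z-z'\rangle=\|z-z'\|$. For $r\in(0,1]$, averaging (1) over $x=\pm re$ gives

$$\frac{r^2\|z-z'\|^2}{16}\le\frac{r^p}{4pW}+\frac1n.$$

Recall that $W\le n$. Choose $r=(W/n)^{1/p}$ if $p>2$, and $r=1$ otherwise. In both cases, $\|z-z'\|\lesssim n^{1/s-1/2}W^{-1/s}$. Since $1+p'(1/s-1/2)>0$, we conclude that

$$n\|z\|^{p'}\lesssim n\|z'\|^{p'}+n\|z-z'\|^{p'}\lesssim\sqrt T+T\big(T^{1/s-1/2}b^{-1/s}\big)^{p'}.\tag{10}$$

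The smaller of (9) and (10) gives the upper bound in (7). ∎

### B.2 Quadratic Games

We use two published results.

- **Hoffman's bound** (Hoffman, 1952). For a fixed solvable finite system of linear equalities and inequalities, the distance from any point to the solution set is at most a constant times that point's largest violation.
- **Conjugates** (Rockafellar and Wets, 1998, Theorem 11.14). The conjugate of a proper convex piecewise linear-quadratic function is piecewise linear-quadratic. This means that its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

**Lemma B.1.** *Let a polynomial $F$ of degree at most two be convex and nonnegative on a polytope $C$. If its zero set $Z$ in $C$ is nonempty, then $F\gtrsim\operatorname{dist}(\cdot,Z)^2$ on $C$.*

*Proof.* Expand around $y_0\in Z$ within the affine hull of $C$. This gives $F(y)=\|R(y-y_0)\|^2+\lambda(y)$ for a matrix $R$ and an affine function $\lambda$, which is nonnegative on $C$ by optimality of $y_0$. Hoffman's bound gives $\operatorname{dist}(y,Z)\lesssim\|R(y-y_0)\|+\lambda(y)\lesssim\sqrt{F(y)}$. ∎

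*Proof of Theorem 4.2.* Let $Y^\star=\{y\in\mathcal Y:V(\cdot,y)\ge0\}$ be the convex set of Bob's optimal actions. Translate so that $(0,0)$ is a saddle point and $0$ lies in the relative interior of $Y^\star$. Then

$$V(x,y)=\alpha(x)+x^\top Ay-\gamma(y),\qquad\alpha(x)=x^\top Px+u^\top x,\qquad\gamma(y)=y^\top Qy+v^\top y.$$

Here $P$ and $Q$ are positive semidefinite, after restricting to the spans of the action sets. By optimality, $u^\top x\ge0$ on $\mathcal X$ and $v^\top y\ge0$ on $\mathcal Y$. Define

$$\begin{aligned}
E&=\{x\in\mathcal X:\ Px=0,\ u^\top x=0\},\\
D&=\{y\in\mathcal Y:\ v^\top y=0,\ x^\top Ay\ge0\ \ \forall x\in E\},\\
E_0&=\{x\in E:\ x^\top Ay=0\ \ \forall y\in D\},\\
N_1&=\{y\in\mathcal Y:\ v^\top y=0,\ x^\top Ay=0\ \ \forall x\in E_0\},\\
N_2&=\{y\in\mathcal Y:\ v^\top y=0,\ Qy=0,\ x^\top Ay=0\ \ \forall x\in E\}.
\end{aligned}$$

All five sets contain $0$. They are polytopes, because the quantified conditions need only be imposed at vertices. The set $E$ is the zero set of $\alpha$.

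For $y\in Y^\star$ we have $V(0,y)\ge0$, so $\gamma(y)=0$. For $x\in E$, the linear function $y\mapsto x^\top Ay$ is therefore nonnegative on $Y^\star$. It vanishes at a relative interior point, so it vanishes on all of $Y^\star$. Hence $Y^\star\subseteq N_2\subseteq N_1$.

Write $G(y)=G(V(\cdot,y))$. This function is convex and Lipschitz, with zero set $Y^\star$. Moreover,

$$G(y)=\gamma(y)+\max_{x\in\mathcal X}\big(-x^\top Ay-\alpha(x)\big).$$

By the result on conjugates, $\mathcal Y$ is a finite union of polytopes, called *cells*, on each of which $G$ has degree at most two. Lemma B.1, together with compactness for the cells that miss $Y^\star$, gives

$$G(y)\gtrsim\operatorname{dist}(y,Y^\star)^2,\qquad\alpha(x)\gtrsim\operatorname{dist}(x,E)^2.\tag{11}$$

Call the game *sharp* if, for some $y_0\in Y^\star$ and $y_1\in N_1$, the directional derivative $G'(y_0;y_1-y_0)$ is positive. We prove that

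$$\rho=\begin{cases}1&\text{if }N_2\ne Y^\star,\\ 3/4&\text{if }N_2=Y^\star\text{ and the game is sharp},\\ 1/2&\text{otherwise}.\end{cases}$$

By Corollary 3.1, it suffices to estimate $M(T,b)$ for small fixed $b$. From here on, constants may depend on $b$.

*Step 1: If $N_2\ne Y^\star$, then $\rho=1$.* Take $y\in N_2\setminus Y^\star$, and let $f=V(\cdot,y)$ and $g=V(\cdot,0)=\alpha$. The difference $f(x)-g(x)=x^\top Ay$ vanishes on $E$. By (11), $(f-g)^2\lesssim g$. So $g$ is a $(T,b)$-decoy for small $b$, and $M(T,b)\ge TG(y)$ with $G(y)>0$.

From now on, assume $N_2=Y^\star$.

*Step 2: $\rho\le3/4$.* Let $y$ and $y'$ be the means of mixed strategies that induce $f$ and its decoy $g$. Put $\delta=W/n\le\beta$. We have $f(x)=\alpha(x)+x^\top Ay-\bar\gamma$, where $\bar\gamma$ is the mean of $\gamma$. Jensen's inequality and (6) give

$$\gamma(y)\le\bar\gamma\le2\beta,\qquad G(f)\le G(y)+2\beta,\qquad\gamma(y')\le G(y')\le G(g)\le\delta.$$

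On $E$ we also have $-\delta\le g(x)\le x^\top Ay'$.

Hoffman's bound now gives $\operatorname{dist}(y',D)\lesssim\delta$, so $|g|\lesssim\delta$ on $E_0$. By (1), $(f-g)^2\lesssim1/n\le\beta^2$ on $E_0$. Thus $|x^\top Ay|\lesssim\beta$ on $E_0$.

Next, (11) gives $\operatorname{dist}(y',Y^\star)\lesssim\sqrt\delta$, so $|g|\lesssim\sqrt\delta$ on $E$. By (1),

$$(f-g)^2\lesssim(Wn)^{-1/2}+1/n\lesssim\beta\qquad\text{on }E.$$

Thus $|x^\top Ay|\lesssim\sqrt\beta$ on $E$.

Finally, $\gamma(y)\le2\beta$ implies $v^\top y\le2\beta$ and $\|Qy\|\lesssim\sqrt\beta$. Applying Hoffman's bound to $N_1$ and to $N_2=Y^\star$ yields

$$\operatorname{dist}(y,N_1)\lesssim\beta,\qquad\operatorname{dist}(y,Y^\star)\lesssim\sqrt\beta.\tag{12}$$

Since $G$ is Lipschitz, $nG(f)\lesssim n\sqrt\beta\le T^{3/4}$.

*Step 3: If the game is not sharp, then $\rho=1/2$.* We first show that $G(y_1)\lesssim\operatorname{dist}(y_1,Y^\star)^2$ for $y_1\in N_1$. Let $C$ be a cell containing $y_1$. If $C$ misses $Y^\star$, the bound follows from compactness.

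Otherwise, let $y_0$ be the point of $C\cap Y^\star$ nearest to $y_1$. Hoffman's bound gives $\|y_1-y_0\|\lesssim\operatorname{dist}(y_1,Y^\star)$. On the segment from $y_0$ to $y_1$, the function $G$ agrees with the cell's polynomial, and its value and slope at $y_0$ are zero. So $G(y_1)\lesssim\|y_1-y_0\|^2$, as claimed.

Apply this bound to the projection of $y$ onto $N_1$. By (12) and the Lipschitz property, $G(y)\lesssim\beta$. Hence $nG(f)\lesssim\sqrt T$.

*Step 4: If the game is sharp, then $\rho\ge3/4$.* Let $y_0$ and $y_1$ witness sharpness, and let $e$ be the average of the vertices of $D$. For $\theta\in(0,1]$, set

$$f=V\big(\cdot,\ (1-\theta)y_0+\theta y_1\big),\qquad g=V(\cdot,\ \theta^2e).$$

Convexity of $G$ gives $G(f)\gtrsim\theta$.

Write $d=\operatorname{dist}(x,E)$ and $d_0=\operatorname{dist}(x,E_0)$. Below, $c_i$ and $C_i$ are positive constants. On $E$, the function $x^\top Ae$ is nonnegative and vanishes exactly on $E_0$. Hoffman's bound and projection onto $E$ give $x^\top Ae\ge c_1d_0-C_1d$ on all of $\mathcal X$.

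Since $v^\top e=0$, inequality (11) and the AM–GM inequality give

$$g(x)\ge c_2d^2+\theta^2(c_1d_0-C_1d)-\theta^4e^\top Qe\ge c_3(d^2+\theta^2d_0)-C_2\theta^4.$$

On the other hand, $x^\top Ay_0$ vanishes on $E$, and $x^\top Ay_1$ vanishes on $E_0$. Also $\gamma((1-\theta)y_0+\theta y_1)=\theta^2y_1^\top Qy_1$. Therefore

$$|f(x)-g(x)|\lesssim d+\theta d_0+\theta^2.$$

Since $d_0$ is bounded, the last two displays give $(f-g)^2\le C_3g+C_4\theta^4$. For large $T$, choose $\theta=(C_4T)^{-1/4}$. Then $g$ is a $(T,1/C_3)$-decoy for $f$, so $M(T,b)\gtrsim T^{3/4}$ for all $b\le1/C_3$. ∎

**The three examples.** In each example of Section 4.2, $Y^\star=\{0\}$, $E_0=\{0\}$ and $N_1=[-1,1]$.

- For $x^2+xy-y^2$, we have $N_2=\{0\}$ and $G(y)=O(y^2)$, so $\rho=1/2$.
- For $xy-y^2$, we have $N_2=\{0\}$ and $6G(y)=y^2+\max\{-y,0\}$, so $\rho=3/4$.
- For $x^2+xy$, we have $N_2=[-1,1]$, so $\rho=1$.

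### B.3 Strongly Concave Games

*Proof of Proposition 4.1.* Since the gradient is Lipschitz and $V(x^\star,y^\star)=0$,

$$-V(x,y)\le-V(x^\star,y)+C\|x-x^\star\|\,\|y-y^\star\|-V(x,y^\star).\tag{13}$$

Let $y$ be drawn from a mixed strategy that induces $f$. Strong concavity and (6) give $\mathbb E\|y-y^\star\|^2\lesssim-f(x^\star)\le2\beta$.

Since $V(\cdot,y^\star)\ge0$, averaging (13) gives $G(f)\lesssim\sqrt\beta$. Hence $M(T,b)\lesssim T^{3/4}$.

If $V$ is also strongly convex in $x$, then $V(x,y^\star)\gtrsim\|x-x^\star\|^2$. The last two terms of (13) then sum to at most a constant times $\|y-y^\star\|^2$. So $G(f)\lesssim\beta$ and $M(T,b)\lesssim\sqrt T$.

Both bounds are uniform in $b$, and Theorem 3.1 completes the proof. ∎
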